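\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Fac}{Fac}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\pa}{pa}

\begin{document}
\title[The smallest rational covers of a graphical model]{The smallest rational covers of a discrete graphical model are balanced staged trees}
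\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An undirected graphical model has a rational maximum likelihood estimator only when its graph is chordal, and the usual remedy is to enlarge the model by adding edges. We ask whether some other enlargement achieves a rational estimator with fewer parameters. We prove that none does: every discrete model with rational estimator that contains a graphical model, whether log-linear or curved, has at least the dimension of the best chordal cover. We also determine all models that attain this bound. They are balanced staged tree models, and they correspond to the coherent ways of choosing an optimal chordal cover at each outcome.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

Let $\GG$ be an undirected graph on $[p]:=\{1,\ldots,p\}$ and let $\MM(\GG)$ be its graphical model for discrete variables $X_1,\ldots,X_p$. The maximum likelihood estimator (MLE) of $\MM(\GG)$ is a rational function of the data exactly when $\GG$ is chordal \cite[Theorem 4.4]{GMS06}. For other graphs one passes to a chordal graph $\HH\supseteq\GG$, at a cost in parameters that is exponential in the treewidth. Duarte and Solus \cite{DS23} showed that balanced staged trees extend decomposable models to the context-specific setting, and they asked whether these trees can take over the role of chordal covers in probabilistic inference for context-specific models.

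Their work suggests a question about $\MM(\GG)$ itself. A staged tree may split on arbitrary events, reorder the variables along different paths, and share parameters between contexts. It always has a rational MLE, and there are further models with rational MLE beyond staged trees \cite{DMS21}. \emph{Among all models with rational MLE that contain $\MM(\GG)$, which have the least dimension?}

Theorem~\ref{thm: main} gives a complete answer. The least dimension is that of the best chordal cover. The models that attain it need not be decomposable, but every one of them is a balanced staged tree model, and we list them all. Thus the balanced condition arises from an extremal problem in which neither trees nor log-linearity are assumed.

The result of \cite{GMS06} quoted above decides when no enlargement is needed. For DAG models containing $\MM(\GG)$, the lower bound follows from the classical fact that a minimal directed I-map of an undirected graph is chordal \cite[Section 4.5]{KF09}. Balanced CStrees are described by collections of perfect DAGs in \cite{ADV24}. Lower bounds that are exponential in the treewidth are known for Boolean circuits in knowledge compilation \cite{ACMS20}. Each of these results concerns a class with a prescribed combinatorial form. For models with rational MLE, even the toric classification is recorded as open in \cite{DLLPRW26}, and we use no classification. Our starting point is the Horn uniformization of \cite{H14,DMS21}, from which we extract a chordal cover of $\GG$ at every outcome.

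\section{Chordal covers, staged trees and rational estimators}
\label{sec: preliminaries}

Let $X_i$ have $d_i\geq2$ states, let $\RR=\prod_i[d_i]$ be the set of outcomes, and let $\RR_S=\prod_{i\in S}[d_i]$. A \emph{model} is a set of strictly positive distributions on $\RR$. For $x,y\in\RR$, $S\subseteq[p]$ and $u\in\R^\RR_{>0}$ we write
\[
[x_S]:=\{y\in\RR: y_S=x_S\},\qquad u[x_S]:=\sum_{y\in[x_S]}u(y),\qquad D(x,y):=\{i:x_i\neq y_i\},
\]
and $|u|:=\sum_yu(y)$. The standard inner product on $\R^\RR$ is $\ip{\cdot}{\cdot}$.

A \emph{connected set} is a nonempty $C\subseteq[p]$ that induces a connected subgraph of $\GG$. Its \emph{boundary} $\partial C$ is the set of nodes outside $C$ with a neighbor in $C$, and $\overline C:=C\cup\partial C$. A component $C$ of $\GG-S$ is \emph{full} if $\partial C=S$. Components and boundaries refer to $\GG$ unless we say otherwise. A \emph{clique} is any set of pairwise adjacent nodes, possibly empty.

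The graphical model $\MM(\GG)$ consists of the positive distributions that factorize over the cliques of $\GG$. Its dimension is
\begin{equation}
\label{eqn: dimension}
\dim\MM(\GG)=\sum_{S\neq\emptyset\text{ clique}}\ \prod_{i\in S}(d_i-1).
\end{equation}
The \emph{pairwise model} $\MM_2(\GG)\subseteq\MM(\GG)$ uses only factors on nodes and edges. For binary variables it is the Ising model.

\begin{definition}
A \emph{chordal cover} of $\GG$ is a chordal graph $\HH\supseteq\GG$ on $[p]$. Let $\tau(\GG)$ be the minimum of $\dim\MM(\HH)$ over all chordal covers. A cover that attains this minimum is \emph{optimal}.
\end{definition}

For a chordal graph $\HH$, define integers $c_\HH(B)$ by requiring that $\sum_{B\supseteq S}c_\HH(B)$ be $1$ if $S$ is a clique of $\HH$ and $0$ otherwise. They vanish unless $B$ is a clique. The clique--separator formula for the MLE of $\MM(\HH)$ \cite[Section 4.4.1]{L96} then reads
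\begin{equation}
\label{eqn: decomposable MLE}
\Phi^\HH_x(u)=\prod_{B\subseteq[p]}\bigl(u[x_B]/|u|\bigr)^{c_\HH(B)}.
\end{equation}

\subsection{Staged trees}
We follow \cite{SA08,DG20,DS23}.

\begin{definition}
A \emph{staged tree} $\TT$ is a rooted tree with labeled edges such that the edges leaving any vertex have distinct labels, and the resulting sets of labels, called \emph{florets}, are pairwise equal or disjoint. Its model is obtained by giving the labels positive values that sum to one on each floret and multiplying along root-to-leaf paths.

Regarding the labels as indeterminates, let $t(v)$ be the sum of the products of labels over all paths from $v$ to a leaf. The tree is \emph{balanced} if $t(v_i)t(v'_j)=t(v'_i)t(v_j)$ whenever $v,v'$ have the same floret and their children $v_i,v_i'$ are indexed by its labels.
\end{definition}

The leaves of our trees are identified with $\RR$, but the trees need not be stratified or uniform. Suppose that no path meets a floret twice. By \cite[Proposition 11]{DMS21}, the MLE of a label is then the total count of the outcomes whose path uses the label, divided by the total count of the outcomes whose path uses its floret.

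\subsection{Rational estimators}
A model $\NN$ has \emph{rational MLE} if, for each $u\in\R^\RR_{>0}$, the function $f\mapsto\sum_xu(x)\log f(x)$ has a unique maximizer $\Phi(u)$ on $\NN$, and $\Phi$ is rational. In that case $\Phi$ fixes $\NN$ pointwise, $\NN$ is the image of $\Phi$, and $\dim\NN$ is the maximal rank of the Jacobian of $\Phi$.

\begin{theorem}[{\cite{H14}, \cite[Theorem 1 and Lemma 3]{DMS21}}]
\label{thm: Horn}
If $\NN$ has rational MLE $\Phi$, then there are nonzero reals $\lambda_x$ and a finite set $\Gamma\subset\mathbb Z^\RR$ of nonzero, pairwise non-collinear vectors with sum zero such that
\[
\Phi_x(u)=\lambda_x\prod_{h\in\Gamma}\ip hu^{h(x)}\qquad\text{for all }x\in\RR.
\]
\end{theorem}

The elements of $\Gamma$ are the \emph{rows} of the minimal Horn matrix. No row has entries of both signs. Otherwise its linear form would vanish at a positive vector where no other one does, and some $\Phi_x$ would have a zero or a pole there.

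\section{Rational covers}
\label{sec: rational covers}

\begin{definition}
A \emph{rational cover} of $\GG$ is a model with rational MLE that contains $\MM_2(\GG)$.
\end{definition}

In particular, any model with rational MLE that contains $\MM(\GG)$ is a rational cover. The next example shows that the study of rational covers cannot be reduced to the log-linear case by passing to a submodel.

\begin{example}
\label{ex: curved}
Let $\GG$ consist of the cycle $1234$ and two isolated nodes $5,6$, with binary variables. Define $\NN$ as follows. The variables $X_5,X_6$ are independent, and given their values $X_{1234}$ has law $f_0$ or $f_1$ according to the parity of $X_5+X_6$. The law $f_0$ is Markov to the cycle with chord $13$, and $f_1$ is Markov to the cycle with chord $24$. This is a staged tree model and a rational cover.

A log-linear model between $\MM(\GG)$ and $\NN$ is preserved by multiplying by any product distribution $f$ of $X_{1234}$ and normalizing. This operation multiplies the odds ratio of $(X_5,X_6)$ by $\ip{f_0}f^2/\ip{f_1}f^2$. Hence $f_0=f_1$ throughout such a model, and it equals $\MM(\GG)$. So $\NN$ contains no log-linear rational cover.
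\end{example}

\begin{definition}
A family $(\HH_x)_{x\in\RR}$ of chordal covers of $\GG$ is \emph{coherent} if each maximal clique $K$ of each $\HH_x$ is a maximal clique of $\HH_y$ for all $y\in[x_K]$.
\end{definition}

\begin{example}
\label{ex: wheel}
Let $\GG$ be the wheel with rim $1234$ and hub $5$, with binary variables. Its two optimal covers add the chord $13$ or the chord $24$, and $\tau(\GG)=23$. Let $\HH_x$ use $13$ if $x_5=1$ and $24$ if $x_5=2$. This family is coherent because all maximal cliques contain the hub.
\end{example}

\begin{theorem}
\label{thm: main}
Let $\NN$ be a rational cover of $\GG$ with MLE $\Phi$. Then $\dim\NN\geq\tau(\GG)$, and the following are equivalent:
\begin{enumerate}
\item $\dim\NN=\tau(\GG)$, and
\item there is a coherent family $(\HH_x)_{x\in\RR}$ of optimal chordal covers such that $\Phi_x=\Phi_x^{\HH_x}$ for all $x\in\RR$.
\end{enumerate}
If these conditions hold, then $\NN$ is a balanced staged tree model and contains $\MM(\GG)$. Condition (2) defines a bijection between the rational covers of dimension $\tau(\GG)$ and the coherent families of optimal chordal covers.
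\end{theorem}

We prove the inequality in Section~\ref{subsec: bound}, the implication $(1)\Rightarrow(2)$ in Section~\ref{subsec: equality}, and the remaining statements in Section~\ref{subsec: trees}.

\subsection{Proof of the lower bound}
\label{subsec: bound}
Fix a rational cover $\NN$, put $n=\dim\NN$, and let $\Gamma$ be as in Theorem~\ref{thm: Horn}. For $J\subseteq\Gamma$, let $L_J$ be the span of $J$ and let $E_J\subseteq\RR$ be the union of the supports of its rows.

Part (1) of our first lemma is a form of the Furukawa--Ito formula for the dual defect of a toric variety \cite{FI21}; see \cite{CD22,S26} for its Gale dual version. We include a proof because part (2) uses the same argument.

\begin{lemma}
\label{lem: blocks}
There is a partition of $\Gamma$ into \emph{blocks} $J$, each with sum zero, that has the following properties.
\begin{enumerate}
\item $n=\sum_J(\dim L_J-1)$.
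\item Let $Y\subseteq\RR$ meet $E_J$, and let $J'$ be the set of rows of $J$ that vanish on $Y$. If $h(x)\neq0$ for some $h\in J'$, then $\sum_{h\in J'}h(x)\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_J(u)=\sum_{h\in J}hh^{\top}/\ip hu$. The Jacobian of $\log\Phi$ is $Q_\Gamma(u)$. Take a positive $u$ at which it has rank $n$, and let $Z(u)$ be its kernel. The fiber of $\Phi$ through $u$ is convex, because the log-likelihood is linear in the data (compare \cite{AH21}). Near $u$ this fiber is also a manifold with tangent space $Z(u)$. It therefore contains a neighborhood of $u$ in $u+Z(u)$. Writing $\ell_h(\xi)=\ip h\xi/\ip hu$, we obtain
\[
\prod_{h\in\Gamma}(1+\ell_h(\xi))^{h(x)}=1\qquad(x\in\RR)
\]
as rational functions on $Z(u)$. Each $\ell_h$ is nonzero on $Z(u)$, since $u\in Z(u)$. Put two rows in the same block if their forms agree on $Z(u)$, and call the common form $\ell_J$. By unique factorization each block has sum zero.

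Let $Z_J(u)=(L_J\cap u^\perp)^\perp$. This is the space on which the forms $\ell_h$, $h\in J$, coincide, so $Z_J(u)\subseteq\ker Q_J(u)$. Hence $Z(u)=\bigcap_JZ_J(u)$, and the sum of the spaces $L_J\cap u^\perp$ has dimension $n$. There are finitely many partitions, and each occurs on a semialgebraic set of points $u$. We fix one that occurs on a nonempty open set $\mathcal U$, and take $u\in\mathcal U$.

To prove (1) we show that the sum is direct. If it is not, choose a nontrivial relation $\sum_Ja_J=0$ with $a_J\in L_J\cap u^\perp$ and with as few nonzero terms as possible. The summation map has constant rank over $\mathcal U$, so the relation extends smoothly to nearby points. Its derivative in a direction $\eta$ satisfies $\dot a_J\in L_J$, $\sum_J\dot a_J=0$ and $\ip{\dot a_J}u=-\ip{a_J}\eta$. For $\xi\in Z(u)$ we get
\[
0=\sum_J\ip{\dot a_J}\xi=\sum_J\ell_J(\xi)\ip{\dot a_J}u=-\Bigl\langle\sum_J\ell_J(\xi)a_J,\eta\Bigr\rangle .
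\]
As $\eta$ is arbitrary, $\sum_J\ell_J(\xi)a_J=0$. Choose $\xi$ so that the numbers $\ell_J(\xi)$ are distinct. Subtracting a multiple of the original relation gives a shorter nontrivial one, a contradiction.

We turn to (2). Since $Q_\Gamma=\sum_JQ_J$, part (1) forces $\ker Q_J(u)=Z_J(u)$ on $\mathcal U$. The function $\varphi_{J,x}(u)=\prod_{h\in J}\ip hu^{h(x)}$ depends only on the point of $\mathbb P(L_J^*)$ defined by $u$. The resulting map $\mathcal U\to\prod_J\mathbb P(L_J^*)$ has differential with kernel $Z(u)$, so it is a submersion by (1). Therefore the rational identity
\[
\sum_x\lambda_x\prod_J\varphi_{J,x}(u)=1
\]
remains true when a separate positive vector is used for each block. All its terms remain positive, since each $\ip hu$ has constant sign.

Freeze the vectors of all blocks except $J$. We obtain a positive probability vector $q(u)$ whose coordinate $q_x(u)$ is a constant multiple of $\varphi_{J,x}(u)$. Differentiating $\sum_xq_x(u)=1$ gives $Q_J(u)q(u)=0$. Hence
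\[
\ip h{q(u)}\ip{h'}u=\ip{h'}{q(u)}\ip hu\qquad(h,h'\in J)
\]
on $\mathcal U$, and so for all positive $u$. Choose $h\in J'$ with $h(x)\neq0$ and $h'\in J\setminus J'$. Let $u$ equal $1$ on $Y$ and $\varepsilon$ elsewhere. Then $q_x(u)\leq|\ip h{q(u)}|=O(\varepsilon)$ as $\varepsilon\to0$. The order of $q_x(u)$ in $\varepsilon$ is $\sum_{h\in J'}h(x)$, which proves (2).
\end{proof}

Let $B_h\subseteq[p]$ be the set of coordinates that are constant on $\supp h$, and let $B_J$ be the set of those that are constant on $E_J$. Thus $B_J\subseteq B_h$ for $h\in J$.

Now fix an outcome $x$. Let $\Gamma_x=\{h\in\Gamma:h(x)\neq0\}$, and let $\Gamma_x^+$ be $\Gamma_x$ with the all-ones vector $\one$ adjoined as an extra element. Then $\sum_{h\in\Gamma_x^+}h(x)=1$. The graph enters through the next lemma.

\begin{lemma}
\label{lem: factors}
There is a finite set of \emph{factors} $g$, each with a nonempty set $W_g\subseteq[p]$ and a function $a_g:\RR_{W_g}\to\R_{\geq0}$ satisfying $a_g(x_{W_g})=1$, and there is a set of factors $\Fac(h)$ for each $h\in\Gamma_x^+$, such that:
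\begin{enumerate}
\item the sets $W_g$, $g\in\Fac(h)$, partition $[p]\setminus B_h$, and each is a union of components of $\GG-B_h$;
\item $h(y)=h(x)\prod_{g\in\Fac(h)}a_g(y_{W_g})$ for all $y\in[x_{B_h}]$;
\item $\sum_{h:\,g\in\Fac(h)}h(x)=0$ for every factor $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take indeterminates $s_{i,a}$ for $a\in[d_i]\setminus\{x_i\}$, called the variables of node $i$, and $s_e$ for the edges $e$ of $\GG$. Put
\[
m_y=\prod_{i\in D(x,y)}s_{i,y_i}\prod_{e\subseteq D(x,y)}s_e,\qquad P_h=\sum_y\frac{h(y)}{h(x)}\,m_y .
\]
Each $P_h$ has constant term $1$. For positive values of the indeterminates, $(m_y/P_\one)_y$ lies in $\MM_2(\GG)$ and is fixed by $\Phi$. Its $x$-coordinate is $1/P_\one$. Comparing with Theorem~\ref{thm: Horn}, and evaluating at the origin to find the constant, gives
\begin{equation}
\label{eqn: product}
\prod_{h\in\Gamma_x^+}P_h^{h(x)}=1 .
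\end{equation}
Let $\Fac(h)$ be the set of irreducible real factors of $P_h$, normalized to have constant term $1$. Let $W_g$ be the set of nodes whose variables occur in $g$. It is nonempty, because $P_h$ becomes $1$ when all node variables vanish. The total degree of $P_h$ in the variables of node $i$ is $0$ if $i\in B_h$ and $1$ otherwise. So $P_h$ is squarefree and the sets $W_g$ partition $[p]\setminus B_h$. Now (3) follows from \eqref{eqn: product}. For (2), set all $s_e=1$ and let $a_g$ list the coefficients of $g$. These are among the coefficients of the specialized $P_h$, so they are nonnegative.

It remains to exclude an edge $e=\{i,j\}$ with $i\in W_g$ and $j\notin W_g\cup B_h$. Write $P_h=gg'$. Setting the variables of $i$ to zero removes $s_e$ from $P_h$, leaves $g'$ unchanged and leaves $g$ nonzero. Hence $s_e$ does not occur in $g'$. By symmetry it does not occur in $g$. But $gg'$ has a monomial with variables of both $i$ and $j$, and every such monomial of $P_h$ contains $s_e$. This is a contradiction.
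\end{proof}

Let $C$ be connected. We have $B_h\cap C=\emptyset$ if and only if some $g\in\Fac(h)$ satisfies $C\subseteq W_g$. This factor is unique and we call it $g(h,C)$. By (1) and (3),
\begin{equation}
\label{eqn: closure}
\overline C\subseteq W_{g(h,C)}\cup B_h
\end{equation}
and, for every set $\mathcal F$ of factors,
\begin{equation}
\label{eqn: conservation}
\sum_{\substack{h\in\Gamma_x^+,\ B_h\cap C=\emptyset\\ g(h,C)\in\mathcal F}}h(x)=0 .
\end{equation}

While $x$ is fixed we consider only blocks for which $J_x:=J\cap\Gamma_x$ is nonempty. Define
\[
F_J=\bigcup_{h\in J_x}B_h\setminus B_J,\qquad
\chi_J(S)=\sum_{\substack{h\in J_x\\ S\subseteq B_h}}h(x),\qquad
\kappa_J(C)=\sum_{\substack{h\in J_x\\ B_h\cap C\neq\emptyset}}h(x).
\]
The function $\chi_J$ is an analogue of the characteristic imset of a DAG \cite{HLS12}. Lemma~\ref{lem: blocks}(2) with $Y=\RR\setminus[x_S]$ shows that
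\begin{equation}
\label{eqn: positivity}
\chi_J(S)\geq1\quad\text{if }S\not\subseteq B_J\text{ and }S\subseteq B_h\text{ for some }h\in J_x .
\end{equation}
In all other cases the sum runs over all of $J_x$ or none of it, so $\chi_J(S)=0$. We say that $J$ \emph{cuts} a connected set $C$ if $B_J\cap C=\emptyset$ and $F_J\cap C\neq\emptyset$.

\begin{lemma}
\label{lem: cut}
Every connected set $C$ is cut by exactly one block $J(C)$. Moreover, $\kappa_J(C)$ equals $1$ for $J=J(C)$ and $0$ for the other blocks.
\end{lemma}

\begin{proof}
Taking all factors in \eqref{eqn: conservation} gives $\sum_J\kappa_J(C)=1$. If $J$ does not cut $C$, then $B_h$ meets $C$ for all $h\in J_x$ or for none, so $\kappa_J(C)=0$. Thus only uniqueness needs proof.

Suppose that $C$ is a smallest connected set cut by two blocks $J\neq J'$. A block that cuts $C$ also cuts every connected subset of $C$ that meets its set $F_J$. So $C$ is the node set of a path from some $a\in F_J$ to some $b\in F_{J'}$. If $a=b$, each block that cuts $C$ contributes at least $1$ to the sum above by \eqref{eqn: positivity}, a contradiction.

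Let $a\neq b$, let $J''$ cut $C$, and let $i\in F_{J''}\cap C$. By minimality, $J''\neq J$ implies $i=b$, and $J''\neq J'$ implies $i=a$. Hence only $J$ and $J'$ cut $C$, with $F_J\cap C=\{a\}$ and $F_{J'}\cap C=\{b\}$. The sum is then $\chi_J(\{a\})+\chi_{J'}(\{b\})\geq2$, again a contradiction.
\end{proof}

\begin{lemma}
\label{lem: local cover}
There is a chordal cover $\HH_x$ of $\GG$ with the following property. For each maximal clique $K$ of $\HH_x$ there are a connected set $C$ and a row $h\in J(C)_x$ such that $K\subseteq\overline C\cap B_h$ and $K\not\subseteq B_{J(C)}$.
\end{lemma}

\begin{proof}
Call a connected set $C$ \emph{admissible} if $\partial C=\emptyset$, or if some block $J$ satisfies $B_J\cap C=\emptyset$ and $\chi_J(\partial C)\geq1$. We claim that for admissible $C$ there are $r\in C$ and $h\in J(C)_x$ with $\partial C\cup\{r\}\subseteq B_h$.

If $\partial C=\emptyset$, this is the definition of cutting. Otherwise apply \eqref{eqn: conservation} to the factors with $W_g\cap\partial C=\emptyset$. In view of \eqref{eqn: closure}, this shows that the values $h(x)$ sum to zero over the rows with $\partial C\subseteq B_h$ and $B_h\cap C=\emptyset$. The extra element $\one$ does not occur in this sum, and all rows that do occur lie in blocks with $B_J\cap C=\emptyset$. On the other hand, the sum of $\chi_J(\partial C)$ over these blocks is positive. So one of them has a row $h\in J_x$ with $\partial C\subseteq B_h$ and $B_h\cap C\neq\emptyset$. That block cuts $C$, which proves the claim.

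Each component $C'$ of $C\setminus\{r\}$ satisfies $r\in\partial C'\subseteq\partial C\cup\{r\}$. Since $r\notin B_{J(C)}$, \eqref{eqn: positivity} gives $\chi_{J(C)}(\partial C')\geq1$, so $C'$ is admissible. Starting with the components of $\GG$, we can therefore continue until each node $r$ has been removed from some connected set $C_r$.

Define a DAG by $\pa(r)=\partial C_r$; parents are removed before their children. If $i$ is adjacent to $r$ in $\GG$ and is removed first, then $i\in\partial C_r$. So the skeleton $\HH_x$ of this DAG contains $\GG$. The inclusion $\partial C'\subseteq\partial C\cup\{r\}$ shows by induction that all parent sets are cliques. Thus the DAG is perfect, $\HH_x$ is chordal, and each of its maximal cliques has the form $\partial C_r\cup\{r\}$.
\end{proof}

Fix such a cover $\HH_x$ for every $x$. A \emph{weight} is an injective function on $\RR$ of the form $w(y)=\sum_iw_i(y_i)$. Its \emph{top} is the outcome $z$ of highest weight, and every outcome is the top of some weight. For $0\neq a\in\R^\RR$ let $\lead(a)$ be the highest outcome in $\supp a$. By Gaussian elimination the nonzero vectors of $L_J$ have exactly $\dim L_J$ different leading outcomes. One of them is the highest outcome of $E_J$. Let $\Lambda_J$ be the set of the others. Lemma~\ref{lem: blocks}(1) says that
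\begin{equation}
\label{eqn: count}
\sum_J|\Lambda_J|=n ,
\end{equation}
where the sum is over all blocks.

\begin{lemma}
\label{lem: leading}
Fix a weight with top $z$. If $x\neq z$ and $D(x,z)$ is a clique of $\HH_x$, then $x\in\Lambda_J$ for some block $J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem: local cover} there are $C$ and $h_0\in J(C)_x$ with $D(x,z)\subseteq\overline C\cap B_{h_0}$. As $x$ agrees with $z$ outside $B_{h_0}$, we have $\lead(h_0)=x$. We compute in two ways the number
\[
\sigma=\sum_{\substack{h\in\Gamma_x^+,\ B_h\cap C=\emptyset\\ \lead(h)=x}}h(x).
\]
Let $B_h\cap C=\emptyset$ and $g=g(h,C)$. By \eqref{eqn: closure}, $x$ agrees with $z$ on $W_{g'}$ for all other $g'\in\Fac(h)$. By Lemma~\ref{lem: factors}(2), we have $\lead(h)=x$ exactly when $x_{W_g}$ is the highest point of $\supp a_g$. This condition depends only on $g$, so $\sigma=0$ by \eqref{eqn: conservation}.

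Now suppose that $x$ lies in no $\Lambda_J$. If one row of a block $J$ has leading outcome $x$, then $x$ is the highest outcome of $E_J$, and so all rows of $J_x$ have leading outcome $x$. Such a block contributes $-\kappa_J(C)$ to $\sigma$, and $J(C)$ is such a block. The element $\one$ does not contribute, since $\lead(\one)=z$. Lemma~\ref{lem: cut} gives $\sigma=-1$, a contradiction.
\end{proof}

We can now prove the inequality in Theorem~\ref{thm: main}. Let $\nu(z)$ be the number of $x\neq z$ for which $D(x,z)$ is a clique of $\HH_x$. By \eqref{eqn: count} and Lemma~\ref{lem: leading}, $n\geq\nu(z)$ for every $z$. For fixed $x$, the number of $z\neq x$ with this property is $\dim\MM(\HH_x)$ by \eqref{eqn: dimension}. Therefore
\begin{equation}
\label{eqn: average}
n\ \geq\ \frac1{|\RR|}\sum_z\nu(z)\ =\ \frac1{|\RR|}\sum_x\dim\MM(\HH_x)\ \geq\ \tau(\GG).
\end{equation}

\subsection{The case of equality}
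\label{subsec: equality}
We need two more lemmas. By \eqref{eqn: dimension}, an optimal cover is minimal under inclusion. Parts (1) and (2) below are standard facts about such covers; see \cite{PS97,BT01}.

\begin{lemma}
\label{lem: graphs}
Let $\HH$ be an optimal chordal cover of $\GG$, and let $S$ be a clique of $\HH$.
\begin{enumerate}
\item The graphs $\GG-S$ and $\HH-S$ have the same components, and each component has the same boundary in $\GG$ and in $\HH$. In particular, if $K\supsetneq S$ is a clique of $\HH$, then $K\setminus S$ lies in one full component of $\GG-S$.
\item For every full component $C$ of $\GG-S$ there is a maximal clique $K$ of $\HH$ with $S\subsetneq K\subseteq\overline C$. Hence $S$ is a maximal clique if and only if $\GG-S$ has no full component.
\item Suppose that $\HH=\HH_x$ belongs to a coherent family of optimal covers and that $\GG-S$ has at least two full components. Then $S$ is a clique of $\HH_y$ for all $y\in[x_S]$.
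\end{enumerate}
\end{lemma}

\begin{proof}
(1) Delete from $\HH$ the edges between different components of $\GG-S$. The result contains $\GG$, and it is chordal because it consists of chordal graphs glued along the clique $S$. By minimality nothing was deleted. For the boundary of a component $C$, apply this to the clique $\partial C$.

(2) By Dirac's theorem \cite{D61}, a chordal graph is complete or has two nonadjacent simplicial nodes. So the subgraph of $\HH$ on $\overline C$ has a simplicial node in $C$. If $|C|\geq2$, deleting that node leaves the rest of $C$ connected in $\HH$, with a neighbor of each node of $S$. Repeating, we reach a node of $C$ adjacent in $\HH$ to all of $S$. By (1), any maximal clique containing $S$ and this node lies in $\overline C$.

(3) Let $C_1,C_2$ be distinct full components, and let $x'$ agree with $x$ on $\overline{C_1}$ and with $y$ elsewhere. By (2) and coherence, $S$ is a clique of $\HH_{x'}$. Since $x'$ and $y$ agree on $\overline{C_2}$, the same argument shows that $S$ is a clique of $\HH_y$.
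\end{proof}

\begin{lemma}
\label{lem: reciprocals}
Distinct real polynomials with constant term $1$ and degree at most one in each variable have linearly independent reciprocals.
\end{lemma}

\begin{proof}
We use induction on the number of variables. Let $\sum_P\gamma_P/P=0$ and choose a variable $s$. Write $P=gP'$, where $g$ is the irreducible factor with constant term $1$ that involves $s$, or $g=1$ if there is none. Then $P'$ does not involve $s$. By Gauss's lemma, distinct $g\neq1$ have distinct roots in the field of rational functions of the other variables. So the functions $1/g$ are independent over that field, and $\sum_{P=gP'}\gamma_P/P'=0$ for each $g$. The induction hypothesis gives $\gamma_P=0$.
\end{proof}

\begin{proof}[Proof of $(1)\Rightarrow(2)$ in Theorem~\ref{thm: main}]
Suppose that $n=\tau(\GG)$. By \eqref{eqn: average} every $\HH_x$ is optimal and $\nu(z)=n$ for all $z$. So the outcomes found in Lemma~\ref{lem: leading} exhaust $\bigcup_J\Lambda_J$. That is, for every weight with top $z$,
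\begin{equation}
\label{eqn: converse}
y\in\Lambda_J\quad\Longrightarrow\quad D(y,z)\text{ is a clique of }\HH_y .
\end{equation}

\emph{Step 1: the family $(\HH_x)$ is coherent.}
Let $h\in J$ satisfy $B_h\neq B_J$, and let $y\in\supp h$. We claim that
\begin{itemize}
\item[(a)] $B_h$ is a clique of $\HH_y$, and
\item[(b)] if $y'\notin\supp h$ and $D(y,y')=\{i\}$ with $i\notin B_h$, then $B_h\cup\{i\}$ is a clique of $\HH_y$.
\end{itemize}
Choose $r\in B_h\setminus B_J$ and $y''\in E_J$ with $y''_r\neq y_r$. For (a), take a weight whose top $z$ satisfies $D(y,z)=B_h$ and $z_r=y''_r$, with $w_r(z_r)$ so large that $y''$ is higher than $y$. Then $\lead(h)=y\in\Lambda_J$, and \eqref{eqn: converse} applies. For (b), do the same but with $z_i=y'_i$. Choose $w_i(y_i)$ so close to $w_i(y_i')$ that $y$ is second only to $y'$ in $[y_{B_h}]$. Again $\lead(h)=y\in\Lambda_J$.

Let $K$ be a maximal clique of $\HH_x$ and let $h$ be the row given by Lemma~\ref{lem: local cover}. By (a), $B_h=K$, and $K$ is a clique of $\HH_y$ for all $y\in\supp h$. It is maximal in each of these covers by Lemma~\ref{lem: graphs}(2). By (b), $\supp h$ is closed under changing one coordinate outside $K$. So $\supp h=[x_K]$, and the family is coherent.

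\emph{Step 2: if $h\in\Gamma_x^+$, then no edge of $\HH_x$ joins two components of $\GG-B_h$.}
First, $B_h$ is a clique of $\HH_y$ for some $y\in[x_{B_h}]$. This is trivial for $h=\one$, and it follows from (a) if $h\in J$ and $B_h\neq B_J$. If $B_h=B_J$, take a weight whose top differs from $x$ at all nodes of $B_J$. The rows of $J$ are non-collinear and sum to zero, so $\dim L_J\geq2$ and $\Lambda_J\neq\emptyset$. Any $y\in\Lambda_J$ will do, by \eqref{eqn: converse}.

Let $C_1,C_2$ be distinct components of $\GG-B_h$. We may assume that both are full or that $C_1$ is not. In either case $\GG-\partial C_1$ has a full component other than $C_1$. In the first case it is $C_2$. In the second it is the component containing $B_h\setminus\partial C_1$, by Lemma~\ref{lem: graphs}(1) for $\HH_y$. By Lemma~\ref{lem: graphs}(3), $\partial C_1$ is a clique of $\HH_x$. By Lemma~\ref{lem: graphs}(1), no edge of $\HH_x$ joins $C_1$ to $C_2$.

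\emph{Step 3: the Jacobian at a product distribution.}
Let $f=\prod_if_i$ be a positive product distribution, so that $f\in\NN$. The map $\Psi(u)=|u|\Phi(u)$ satisfies $\Psi\circ\Psi=\Psi$ and fixes $f$. Its Jacobian at $f$ is thus idempotent of rank at most $n+1$. Its entries are $f(x)M(x,y)$, where
\[
M(x,y)=\sum_{h\in\Gamma_x^+}\frac{h(x)h(y)}{\ip hf}=M(y,x).
\]
Write $M_x=M(x,\cdot)$, and let $(\cdot,\cdot)_f$ and $\|\cdot\|_f$ refer to $L^2(f)$. Idempotence gives
\begin{equation}
\label{eqn: idempotent}
\|M_x\|_f^2=M(x,x),\qquad\sum_xf(x)M(x,x)\leq n+1 .
\end{equation}

Fix $x$ and a clique $S$ of $\HH_x$. For a factor $g$, let $\pi_g$ be the probability of agreeing with $x$ on $S\cap W_g$ under the distribution on $\RR_{W_g}$ proportional to $a_g\prod_{i\in W_g}f_i$. By Lemma~\ref{lem: factors}(2), the distribution $hf/\ip hf$ gives $[x_S]$ the probability $\prod_{g\in\Fac(h)}\pi_g$. By Step 2, at most one term of this product differs from $1$. Using Lemma~\ref{lem: factors}(3), we obtain
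\begin{equation}
\label{eqn: reproducing}
\sum_{y\in[x_S]}M(x,y)f(y)=\sum_{h\in\Gamma_x^+}h(x)\Bigl(1-\sum_{g\in\Fac(h)}(1-\pi_g)\Bigr)=1 .
\end{equation}

Put $c_x=c_{\HH_x}$, write $\one_A$ for the indicator of $A\subseteq\RR$, and set $e_i=\one_{[x_i]}/f_i(x_i)-1$. We compare $M_x$ with
\[
k_x=\sum_Bc_x(B)\frac{\one_{[x_B]}}{f[x_B]}=\sum_{S\text{ clique of }\HH_x}\ \prod_{i\in S}e_i .
\]
The first expression and \eqref{eqn: reproducing} give $(M_x,k_x)_f=k_x(x)$. The $e_i$ are independent and centered with variance $e_i(x)$, so the second expression gives $\|k_x\|_f^2=k_x(x)$. It also shows that $f(x)k_x(x)$ is the probability that $D(x,z)$ is a clique of $\HH_x$ when $z$ is drawn from $f$. Therefore
\[
\sum_xf(x)k_x(x)=\sum_zf(z)(\nu(z)+1)=n+1 .
\]
Together with \eqref{eqn: idempotent}, this yields
\[
\sum_xf(x)\|M_x-k_x\|_f^2=\sum_xf(x)\bigl(M(x,x)-k_x(x)\bigr)\leq0 .
\]
Hence $M(x,x)=k_x(x)$ for every $x$ and every positive product distribution $f$.

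\emph{Step 4: the estimator.}
Fix $x$. For a vector $h$ with $h(x)\neq0$, let $P_h^\circ$ be the polynomial $P_h$ from the proof of Lemma~\ref{lem: factors} with all $s_e=1$. It determines $h$ up to scale. Substituting $s_{i,a}=f_i(a)/f_i(x_i)$ turns the identity $f(x)M(x,x)=f(x)k_x(x)$ into
\[
\sum_{h\in\Gamma_x^+}\frac{h(x)}{P^\circ_h}=\sum_B\frac{c_x(B)}{P^\circ_{\one_{[x_B]}}} .
\]
By Lemma~\ref{lem: reciprocals}, the total exponent in $\Psi_x$ of the linear forms proportional to $u[x_B]$ is $c_x(B)$, and that of any other linear form is zero. So $\Phi_x$ is a constant multiple of $\Phi_x^{\HH_x}$. Evaluating at the uniform distribution shows that the constant is $1$.
\end{proof}

\subsection{From coherent families to balanced staged trees}
\label{subsec: trees}
To build a single tree from the covers $\HH_x$, we root their junction trees by a rule that depends only on $\GG$. For $A\subseteq[p]$ let $\omega(A)=\sum_{i\in A}2^i$, so that distinct sets have distinct values. A connected set $C$ is \emph{light} if $\partial C=\emptyset$, or if $\GG-\partial C$ has a full component $A$ with $\omega(A)>\omega(C)$. A \emph{branch} of an optimal cover $\HH$ is a light set whose boundary is a clique of $\HH$.

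\begin{lemma}
\label{lem: branches}
For each branch $C$ of an optimal cover $\HH$ there is exactly one maximal clique $K=K(C)$ of $\HH$ such that $\partial C\subsetneq K\subseteq\overline C$ and all components of $C\setminus K$ are light. These components are branches, and every branch properly contained in $C$ lies in one of them.
\end{lemma}

\begin{proof}
Put $S=\partial C$. By Lemma~\ref{lem: graphs}(2) there are maximal cliques $K$ with $S\subsetneq K\subseteq\overline C$; call them \emph{candidates}. Let $K$ be a candidate, let $C'$ be a component of $C\setminus K$, and put $S'=\partial C'$. Then $S'\subsetneq K$ by Lemma~\ref{lem: graphs}(2), and $S'$ meets $C$ because $C$ is connected. Let $A(C')$ be the full component of $\GG-S'$ that contains $K\setminus S'$. Every other full component of $\GG-S'$ avoids $K$ and has a neighbor in $C$, so it is a component of $C\setminus K$. The full component with the largest value of $\omega$ is not light. Consequently all components of $C\setminus K$ are light if and only if
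\begin{equation}
\label{eqn: light}
\omega(A(C'))>\omega(C')\quad\text{for all components $C'$ of $C\setminus K$.}
\end{equation}
In that case they are branches, since their boundaries lie in $K$.

Choose a candidate $K$ that minimizes $\sum_{C'}2^{\omega(C')}$. We check \eqref{eqn: light} for a component $C'$, writing $A=A(C')$.

If $S\not\subseteq S'$, take a full component $A_0$ of $\GG-S$ with $\omega(A_0)>\omega(C)$. It avoids $S'\subseteq\overline C$ and has a neighbor in $S\setminus S'\subseteq A$. So $A_0\subseteq A$, and $\omega(A)>\omega(C')$.

If $S\subseteq S'$, then $A\subseteq C$. Suppose that $\omega(A)<\omega(C')$, and take a maximal clique $K'$ with $S'\subsetneq K'\subseteq\overline{C'}$. It is a candidate. The components of $C\setminus K$ arise from those of $C\setminus S'$ by replacing $A$ with proper subsets of $A$. The components of $C\setminus K'$ arise by replacing $C'$ with proper subsets of $C'$ instead. Thus passing from $K$ to $K'$ removes $C'$ and does not affect components with a larger value of $\omega$. The sum decreases, a contradiction. This proves existence.

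Now let $K$ be any candidate satisfying \eqref{eqn: light}, and let $U\subsetneq C$ be a branch. Suppose that $U$ meets $K$. Then $K\subseteq\overline U$ by Lemma~\ref{lem: graphs}(1). The boundary $\partial U$ meets $C$, so it is nonempty, and $\GG-\partial U$ has a full component $U'$ with $\omega(U')>\omega(U)$. The set $U'$ avoids $K$ and has a neighbor in $C$. So it lies in a component $C'$ of $C\setminus K$, and $\partial U\subseteq\overline{C'}$. The connected set $A(C')$ avoids $\overline{C'}$, and hence $\partial U$. It also meets $K\subseteq\overline U$. Therefore $A(C')\subseteq U$, which gives the contradiction
\[
\omega(U)\geq\omega(A(C'))>\omega(C')\geq\omega(U')>\omega(U).
\]
So $C\setminus K$ is the union of all branches properly contained in $C$. This determines $K$ and proves the last assertion.
\end{proof}

Start with the components of $\GG$ and repeatedly replace a branch $C$ by the components of $C\setminus K(C)$. By the lemma, each branch of $\HH$ is reached exactly once. By Lemma~\ref{lem: graphs}(1), the branches that meet a nonempty clique $T$ form a chain, and only the last of them has $T\subseteq K(C)$. So exactly one branch satisfies $T\subseteq K(C)$ and $T\not\subseteq\partial C$. It follows that, for $B\neq\emptyset$, the number $c_\HH(B)$ is the number of branches with $K(C)=B$ minus the number with $\partial C=B$. Thus \eqref{eqn: decomposable MLE} and \eqref{eqn: dimension} become
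\begin{equation}
\label{eqn: branch formulas}
\Phi_x^\HH(u)=\prod_C\frac{u[x_{K(C)}]}{u[x_{\partial C}]},\qquad
\dim\MM(\HH)=\sum_C\bigl(|\RR_{K(C)}|-|\RR_{\partial C}|\bigr),
\end{equation}
where $C$ runs over the branches of $\HH$.

The tree below shares parameters according to a component and the values on its boundary. This device is familiar from AND/OR search \cite{DM07}.

\begin{proposition}
\label{prop: tree}
Let $(\HH_x)_{x\in\RR}$ be a coherent family of optimal chordal covers. There is a balanced staged tree with leaves $\RR$ whose MLE has coordinates $\Phi_x^{\HH_x}$. Its model contains $\MM(\GG)$ and has dimension $\tau(\GG)$.
\end{proposition}

\begin{proof}
Write $K_x(C)$ for the clique of Lemma~\ref{lem: branches} in $\HH_x$. If $C$ is a branch of $\HH_x$, then it is a branch of $\HH_y$ for all $y\in[x_{\partial C}]$, by Lemma~\ref{lem: graphs}(3) or because $\partial C=\emptyset$. If $K=K_y(C)$ and $y'\in[y_K]$, then $K_{y'}(C)=K$ by coherence and uniqueness. So the distinct sets $[y_{K_y(C)}]$ with $y\in[x_{\partial C}]$ partition $[x_{\partial C}]$. Introduce one label $\theta(C,y_K)$ for each part. These labels form a floret indexed by $(C,x_{\partial C})$, and different indices give disjoint florets.

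The vertices of the tree will be sets $[x_V]$ such that each component of $\GG-V$ is a branch of $\HH_y$ for all $y\in[x_V]$. The root has $V=\emptyset$. At a vertex with $V\neq[p]$, let $C$ be the component of $\GG-V$ containing the least node outside $V$. Attach the floret $(C,x_{\partial C})$, with the edge labeled $\theta(C,y_K)$ leading to $[x_V]\cap[y_K]$. Since $K\cap V=\partial C$, these children are nonempty. They partition $[x_V]$, and they have the required form by Lemma~\ref{lem: branches}. We obtain a staged tree whose leaves are the single outcomes.

The path to $x$ uses the label $\theta(C,x_{K_x(C)})$ once for each branch $C$ of $\HH_x$, and no other labels. So $\theta(C,y_K)$ is used exactly by the outcomes in $[y_K]$, and its floret exactly by those in $[y_{\partial C}]$. Its MLE is therefore $u[y_K]/u[y_{\partial C}]$. By \eqref{eqn: branch formulas}, the MLE of the tree has coordinates $\Phi_x^{\HH_x}$. It fixes every point of $\MM(\GG)\subseteq\bigcap_x\MM(\HH_x)$, so the model contains $\MM(\GG)$. Counting labels and florets by the outcomes that use them, we find that the number of free parameters is
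\[
\frac1{|\RR|}\sum_x\ \sum_{C\text{ branch of }\HH_x}\bigl(|\RR_{K_x(C)}|-|\RR_{\partial C}|\bigr)=\tau(\GG).
\]
This bounds the dimension from above, and \eqref{eqn: average} gives equality.

To see that the tree is balanced, define recursively
\[
b(C,x_{\partial C})=\sum_{\theta(C,y_K)}\theta(C,y_K)\prod_{C'}b(C',y_{\partial C'}),
\]
where the sum is over the floret $(C,x_{\partial C})$ and the product is over the components of $C\setminus K$. Induction from the leaves shows that $t([x_V])$ is the product of $b(C,x_{\partial C})$ over the components of $\GG-V$. So the child $v_i$ of a vertex $v$ satisfies $t(v_i)=\alpha_i\beta_v$, where $\alpha_i$ depends only on the label of the edge $v\to v_i$ and $\beta_v$ depends only on $v$. The equations $t(v_i)t(v_j')=t(v_i')t(v_j)$ follow.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm: main}]
If (2) holds, then $\NN$ has the same MLE as the model of Proposition~\ref{prop: tree}. The two models are thus equal. This gives (1), and it shows that $\NN$ is a balanced staged tree model containing $\MM(\GG)$. By the same proposition every coherent family of optimal covers occurs. Finally, $\Phi_x$ determines $c_{\HH_x}$ by unique factorization in \eqref{eqn: decomposable MLE}, so the model determines the family.
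\end{proof}

\section{Consequences for treewidth and toric models}
\label{sec: consequences}

The lower bound shows that the exponential cost of large treewidth is paid by every model with a rational MLE.

\begin{corollary}
\label{cor: treewidth}
If $\GG$ has treewidth $k$ and all $d_i\geq d$, then every rational cover of $\GG$ has dimension at least $d^{k+1}-1$. In particular this holds for every staged tree model containing $\MM_2(\GG)$, balanced or not.
\end{corollary}

\begin{proof}
Every chordal cover has a clique of size $k+1$, so $\tau(\GG)\geq d^{k+1}-1$ by \eqref{eqn: dimension}. Staged tree models have rational MLE by \cite[Proposition 11]{DMS21}.
\end{proof}

For example, the Ising model on the $m\times m$ grid, $m\geq2$, has $3m^2-2m$ parameters. Any model with rational MLE that contains it has at least $2^{m+1}-1$.

Balanced staged tree models are toric \cite[Theorem 3.1]{DG20}. Hence every rational cover of least dimension is toric, although Example~\ref{ex: curved} shows that a general rational cover need not contain a log-linear one. For some graphs the smallest rational covers must even be decomposable.

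\begin{corollary}
\label{cor: rigidity}
Suppose that $\GG$ has only one optimal chordal cover, or that $\GG$ is a cycle. Then the rational covers of $\GG$ of least dimension are exactly the models $\MM(\HH)$ with $\HH$ optimal.
\end{corollary}

\begin{proof}
We must show that coherent families of optimal covers are constant, which is clear in the first case. The minimal chordal covers of a cycle are the triangulations of a polygon. If $\HH_x\neq\HH_y$, then some chord $S$ of $\HH_x$ crosses a chord $S'$ of $\HH_y$. Crossing chords have no common endpoint, so there is an outcome $z\in[x_S]\cap[y_{S'}]$. By Lemma~\ref{lem: graphs}(3), $\HH_z$ contains both chords, which is impossible.
\end{proof}

\begin{example}
The binary four-cycle model has dimension $8$ and ML degree $13$ \cite{GMS06}. It lies in no model with rational MLE of dimension $9$ or $10$, and in exactly two of dimension $11$. For the $p$-cycle with equal $d_i$, the number of smallest rational covers is the Catalan number $\frac1{p-1}\binom{2p-4}{p-2}$.

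For the wheel of Example~\ref{ex: wheel}, the argument of Corollary~\ref{cor: rigidity} applied to $\{1,3,5\}$ and $\{2,4,5\}$ shows that the chord can depend only on $x_5$. So there are exactly four smallest rational covers. Two are decomposable, and the other two are balanced staged tree models with context-specific independence relations.
\end{example}

\section{Future directions}
\label{sec: future}

Theorem~\ref{thm: main} settles one end of a trade-off between dimension and algebraic complexity. One can ask for the least dimension of a model containing $\MM(\GG)$ whose ML degree is at most a given number, and in particular whether it remains exponential in the treewidth when that number is fixed. A second question is whether the bound survives when $\NN$ only has to approximate each distribution of $\MM(\GG)$. Our proof uses exact containment in \eqref{eqn: product} and does not address this. Finally, the Gaussian version of the problem would compare models with rational MLE to the minimum fill-in of $\GG$. It would need a replacement for the product formula of Theorem~\ref{thm: Horn}.

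\end{document}
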